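\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\epsilon{\varepsilon}
\DeclareMathOperator{\spn}{span}

\title{PDE Models for Deep Sigmoidal Networks: Controllability, Distortion and Minimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study how large the weights, or the depth, of the continuum network $\partial_tf=\sigma(a-\int bf)$ must be in order to steer $N$ distinct bounded inputs exactly to $N$ distinct bounded targets. The activation is an odd analytic sigmoid such as $\tanh$ or $\arctan$. Constants depend on $N$ and on the bound for the data, but not on how the data collide.

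At a sufficiently large fixed depth, the least norm of a control in $L^q((0,T);L^p)$, $p\ge2$, is comparable, up to an additive constant, to the logarithm of the $C^s$-distortion between inputs and targets, where
\[
s=\min\{q,\ p-1,\ N-1\}.
\]
This holds for all bounded data if $s=1$ or $p=\infty$, and for data in a fixed finite-dimensional space otherwise. It characterizes the instability of multi-state control found by Markowich and Portaro. If the weights have operator norm at most one, the minimal depth equals the logarithm of the bi-Lipschitz constant divided by $\sigma'(0)$, up to a bounded error. For pointwise bounded weights and data in a fixed finite-dimensional space, it is comparable to the Thompson distance between two explicit Gram matrices. We also determine the order of the minimal depth at every sufficiently large finite width, uniformly in the width.

\section{Introduction}
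A residual network with many layers can be viewed as a control system in which depth plays the role of time. Fitting a training set then means steering many initial states to their targets with a single control. Whether this is possible is only the first question. Weights are bounded or penalized during training, so one also wants to know the cost of a given training set, and which property of the data determines it.

We consider this problem for the model of Liu and Markowich \cite{LM},
\begin{equation}\label{eq:forward}
\partial_tf(y,t)=\sigma\Big(a(y,t)-\int_Yb(y,z,t)f(z,t)\,dz\Big),\qquad y\in Y,\ t\in(0,T),
\end{equation}
in which the neurons, as well as the layers, form a continuum. Markowich and Portaro \cite{MP} analyzed it for several learning data. For weakly linearly independent inputs, a strictly increasing activation and the identity as output layer, they showed that the critical points of the loss are the controls that reach all targets exactly. They also found an instability. If the inputs are $\epsilon$-close and the weights are bounded in $L^2((0,T);L^4(Y\times Y))$, the outputs depend affinely on the inputs up to an error $O(\epsilon^2)$, so that general targets are out of reach. This leaves open which targets can be reached with bounded controls, how fast the cost grows for the others, and whether the exponent $4$ has a meaning.

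In finite width, simultaneous controllability is known under general hypotheses, by Lie-algebraic methods \cite{CLT,TG}, by explicit constructions \cite{RZ,AHZ} and by other means \cite{CLLS1,Gu}. Less is known about its cost. Gronwall's inequality gives a logarithmic lower bound, and there is a local upper bound under a linear independence condition \cite{EGPZ}. The explicit constructions give upper bounds that deteriorate when points approach each other; see \cite{RZ}, and \cite{LLZ} for a trade-off between time and strength in autonomous flows. The minimal time needed to approximate a diffeomorphism is identified with a sub-Finsler distance in \cite{CLLS2}. Logarithms of distortions also appear in the factorization of linear and of smooth maps into near-identity factors \cite{HM,BEL}. We are not aware of matching bounds for each individual data set that remain valid as the data degenerate.

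We prove such bounds for \eqref{eq:forward}, with an odd analytic sigmoid and $N$ bounded data. The relevant quantity is a distortion $D$: the least $C^s$ norm of a map that sends each input to its displacement, plus the same quantity for the reversed problem. At a large fixed depth, the least $L^q_tL^p$ norm $\mathcal N$ of a control satisfies
\[
1+\mathcal N\asymp1+\log D,\qquad s=\min\{q,p-1,N-1\}.
\]
If $s>1$ and $p<\infty$, the two bounds match for data in a fixed finite-dimensional space, for instance digital images. In all other cases they match for arbitrary bounded data (Theorem \ref{thm:main}).

The integrability of the weights thus decides how many derivatives obstruct control. For the norm used in \cite{MP} and $N\ge3$ the answer is two. In the Hilbert--Schmidt norm, which underlies the gradient flow of \cite{MP}, it is one, and the affine obstruction disappears. The reason is specific to the continuum of neurons. A set of neurons of measure $\ell^p$ can carry weights of size $1/\ell$ at bounded cost. It then resolves the data at scale $\ell$ and passes on a signal of size $\ell^{p-1}$.

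For constrained weights the results become more explicit. Under a bound on the operator norm, Gronwall's inequality gives the minimal depth up to an additive constant, for every bounded data set (Theorem \ref{thm:sharp}). Under the pointwise constraints of \cite[Section 5]{MP}, and for data in a fixed finite-dimensional space, the order of the minimal depth can be read off from two $N\times N$ Gram matrices (Theorem \ref{thm:box}). At a large finite width $M$, Lipschitz geometry governs the scales above $M^{-1/2}$ and smooth geometry those below (Theorem \ref{thm:width}). We do not track the dependence of the constants on $N$, and we do not treat activations that are not odd.

Several ingredients are classical. We use Whitney's method of gluing jets \cite{Wh} and the Fourier representation by ridge functions \cite{Ba}. Computing into an auxiliary register and erasing it afterwards is Bennett's device \cite{Be}, and spare coordinates were used for neural ODEs in \cite{ZGUA}. The work lies in making these steps exact, uniform in the configuration, and sharp in the norm of the control.

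Section \ref{sec:setting} defines the costs and the distortion. Section \ref{sec:lower} gives the lower bound. Section \ref{sec:ridge} contains interpolation results that need no separation of the nodes. In Section \ref{sec:control} we construct the controls, prove the main theorem and return to the instability of \cite{MP}. Section \ref{sec:depth} treats constrained controls, and Section \ref{sec:width} finite width.

\section{Forward Propagation, Cost of Control and Distortion}\label{sec:setting}
The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item (labels) $Y\subset\R^d$ is bounded and open, with $|Y|=1$.
\item (activation) $\sigma:\R\to\R$ is odd, bounded and real analytic, each of its derivatives is bounded, and $0\le\sigma'\le\sigma'(0)=:L$ with $L>0$.
\item (data) $N\ge2$, and each of $F=(f^{(1)},\dots,f^{(N)})$ and $G=(g^{(1)},\dots,g^{(N)})$ consists of pairwise distinct functions of $L^\infty(Y)$ norm at most $R$.
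\end{enumerate}
The functions $\tanh$, $\arctan$ and $\operatorname{erf}$ satisfy (A2). Some change of sign of $\sigma$ is indispensable, since otherwise all states move in one direction. We fix $2\le p\le\infty$ and $1\le q\le\infty$, denote by $p'$ the exponent conjugate to $p$, and set
\begin{equation}\label{eq:s}
s:=\min\{q,p-1,N-1\}\in[1,\infty).
\end{equation}
Unless stated otherwise, $C$ denotes constants that depend only on $\sigma,N,R,p,q$. We write $X\asymp X'$ if $C^{-1}X\le X'\le CX$, and $\|\cdot\|_r$ for $L^r$ norms.

A control is a measurable pair $(a,b)$ whose size
\[
\kappa(t):=\max\big\{\|a(\cdot,t)\|_{L^p(Y)},\ \|b(\cdot,\cdot,t)\|_{L^p(Y\times Y)}\big\}
\]
is integrable on $(0,T)$. Then \eqref{eq:forward} is well posed in $L^2(Y)$ by \cite[Theorem 1]{MP}. The control \emph{steers} $F$ to $G$ if, for every $j$, the solution starting at $f^{(j)}$ equals $g^{(j)}$ at time $T$. As $\sigma$ is odd, the reversed control $-(a,b)(T-t)$ then steers $G$ to $F$, and the zero control leaves all states at rest. We study
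\begin{align*}
\mathcal N_{q,p}(F,G;T)&:=\inf\big\{\|\kappa\|_{L^q(0,T)}:\ (a,b)\text{ steers $F$ to $G$ in time }T\big\},\\
\mathcal T_p(F,G)&:=\inf\big\{T:\ \text{some control with $\kappa\le1$ steers $F$ to $G$ in time }T\big\}.
\end{align*}

Let $E$ be a finite-dimensional normed space, $X$ a Banach space and $\Phi:E\to X$. For $\rho=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, put
\[
[\Phi]_\rho:=\sup_{x\ne x'}\frac{\|D^k\Phi(x)-D^k\Phi(x')\|}{\|x-x'\|^\gamma},\qquad
\|\Phi\|_{C^s(E;X)}:=\sup_E\|\Phi\|+\max_{\rho\in\{1,\dots,\lceil s\rceil-1\}\cup\{s\}}[\Phi]_\rho .
\]
With this convention $C^1$ consists of the bounded Lipschitz maps, $C^2$ is the usual $C^{1,1}$, and so on.

\begin{definition}\label{def:D}
Let $\Delta^{(j)}:=g^{(j)}-f^{(j)}$, and let $E_F$ be the span of $F$ with the norm of $L^{p'}(Y)$. For $1\le r\le\infty$ set
\[
\|\Delta\|_{F,r}:=\inf\big\{\|\Phi\|_{C^s(E_F;L^r(Y))}:\ \Phi(f^{(j)})=\Delta^{(j)},\ j=1,\dots,N\big\}.
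\]
Define $\|\Delta\|_{G,r}$ in the same way, with $E_G$ and $g^{(j)}$ in place of $E_F$ and $f^{(j)}$. The $C^s$-distortion of $(F,G)$ is
\[
D_r:=1+\|\Delta\|_{F,r}+\|\Delta\|_{G,r}.
\]
\end{definition}

It is finite, since one can interpolate with disjoint bump functions.

\begin{remark}\label{rem:V}
Suppose that the data lie in a fixed finite-dimensional space $V\subset L^\infty(Y)$, such as the images with a given number of pixels. Give $V$ the $L^2$ norm, and define $D_V$ as above using maps $\Phi:V\to V$. All norms on $V$ are equivalent. Composing with the orthogonal projections of $V$ onto $E_F$ and $E_G$, and with a bounded projection of $L^1(Y)$ onto $V$, we obtain $D_r\asymp D_V$ for every $r$. The constants now depend also on $V$.
\end{remark}

We shall use a standard composition inequality (compare \cite[Appendix A]{Ho}). If $\zeta:\R\to\R$ is smooth, $\xi:E\to\R$, $\dim E\le N$ and $1\le\rho\le N-1$, then
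\begin{equation}\label{eq:comp}
[\zeta\circ\xi]_\rho\le C\max_{1\le k\le N}\|\zeta^{(k)}\|_\infty\,\big([\xi]_\rho+[\xi]_1^\rho\big).
\end{equation}
This is clear for $\rho=1$. For $\rho>1$, the inequalities $[\xi]_\tau\le C[\xi]_1^{(\rho-\tau)/(\rho-1)}[\xi]_\rho^{(\tau-1)/(\rho-1)}$, $1\le\tau\le\rho$, bound the contribution of $\xi$ to each term of the chain rule by $C([\xi]_1^\rho)^\theta[\xi]_\rho^{1-\theta}$ with some $\theta\in[0,1]$.

\section{Regularity of the forward propagation and lower bounds}\label{sec:lower}
A control that steers $F$ to $G$ supplies an interpolating map, namely its own flow. We estimate the regularity of this map.

\begin{proposition}\label{prop:lower}
If $(a,b)$ steers $F$ to $G$ in time $T$, then
\[
D_{p/s}\le C\Big(1+T+\int_0^T\kappa^s\,dt\Big)\exp\Big(C\int_0^T\kappa\,dt\Big).
\]
\end{proposition}
\begin{proof}
Put $r=p/s$. Since $1\le s\le p-1$, we have $p'\le r\le p$. By time reversal it suffices to bound $\|\Delta\|_{F,r}$.

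Assume first that $a$ and $b$ are bounded. The right-hand side of \eqref{eq:forward} is then a smooth vector field on $L^2(Y)$ with bounded derivatives. Hence the solution $\Phi_t(x)$ is smooth in the initial state $x\in E_F$. The functions
\[
\xi_{y,t}(x):=a(y,t)-\int_Yb(y,z,t)\Phi_t(x)(z)\,dz
\]
are smooth, uniformly in $(y,t)$. The displacement $\Psi_t(x):=\Phi_t(x)-x$ is given by $\Psi_t(x)(y)=\int_0^t\sigma(\xi_{y,t'}(x))\,dt'$, so it is smooth with values in $L^\infty(Y)$ and bounded by $T\|\sigma\|_\infty$.

We measure $\Phi_t$ in $L^{p'}$ and $\Psi_t$ in $L^r$. Let $\beta(y,t):=\|b(y,\cdot,t)\|_p$. H\"older's inequality gives $[\xi_{y,t}]_\rho\le\beta(y,t)[\Phi_t]_\rho$. For $1\le\rho\le s$ we have $\rho r\le p$, and therefore
\begin{equation}\label{eq:beta}
\|\beta(\cdot,t)^\rho\|_r\le\kappa(t)^\rho.
\end{equation}
By \eqref{eq:comp} and Minkowski's inequality,
\begin{equation}\label{eq:gron}
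[\Psi_t]_\rho\le C\int_0^t\Big(\|\beta\|_r[\Phi_{t'}]_\rho+\|\beta^\rho\|_r[\Phi_{t'}]_1^\rho\Big)dt'.
\end{equation}
As $r\ge p'$, we have $[\Phi_t]_\rho\le1+[\Psi_t]_\rho$. Gronwall's inequality, applied first with $\rho=1$ and then with $\rho>1$, bounds $\|\Psi_T\|_{C^s(E_F;L^r)}$ as asserted. Since $\Psi_T(f^{(j)})=\Delta^{(j)}$, this settles the bounded case.

In general, truncate $a$ and $b$ at height $\nu$. This does not increase $\kappa$, and the $L^p$ norms of the truncation errors tend to zero in $L^1(0,T)$ as $\nu\to\infty$. By Gronwall's inequality the terminal states converge to $g^{(j)}$ in $L^p$, hence in $L^r$. The remaining errors can be corrected with fixed bump functions around the points $f^{(j)}$, and the $C^s$ norm of the correction tends to zero.
\end{proof}

\section{Interpolation by sigmoids without separation}\label{sec:ridge}
For the converse we must represent a $C^s$ function on $N$ points exactly by sigmoids. The coefficients have to stay bounded when points merge or drift apart. We begin on the line.

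\begin{proposition}\label{prop:line}
Let $\delta>0$. There are $\alpha_1,\dots,\alpha_K\in[-\delta,\delta]$ and $C$, depending only on $\sigma,N,\delta$, with the following property. For all $t_1,\dots,t_N\in\R$ and every smooth $g:\R\to\R$ there are numbers $c_{il}$ such that
\[
g(t_j)=\sum_{i=1}^N\sum_{l=1}^Kc_{il}\,\sigma(t_j-t_i+\alpha_l)\quad(j=1,\dots,N),\qquad
\sum_{i,l}|c_{il}|\le C\max_{0\le k<N}\|g^{(k)}\|_\infty .
\]
\end{proposition}
\begin{proof}
Fix a dense sequence $(\alpha_l)$ in $[-\delta,\delta]$. Suppose that the assertion fails with $K=C=\nu$ for every integer $\nu$. By separation of convex sets in $\R^N$ there are nodes $t^\nu_j$, signed measures $\mu_\nu$ supported on them, and functions $g_\nu$ with $\max_{k<N}\|g_\nu^{(k)}\|_\infty\le1$, such that
\begin{equation}\label{eq:dual}
|\mu_\nu(g_\nu)|>\nu\max_{i\le N,\ l\le\nu}\big|\mu_\nu\big(\sigma(\cdot-t^\nu_i+\alpha_l)\big)\big|.
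\end{equation}
Discard repeated nodes. Along a subsequence the number of nodes is constant, and each difference $t^\nu_i-t^\nu_j$ converges in $[-\infty,\infty]$. Put two indices in the same group if this limit is finite.

For a group $I=\{j_0,j_1,\dots\}$, the divided differences $[t^\nu_{j_0},\dots,t^\nu_{j_k}]$, $0\le k<|I|$, form a basis of the measures on its nodes. Expand $\mu_\nu$ in these bases, with coefficients $\gamma^\nu_{I,k}$. We may normalize so that $\max|\gamma^\nu_{I,k}|=1$, and assume that $\gamma^\nu_{I,k}\to\gamma_{I,k}$. A divided difference of order $k$ is an average of the $k$-th derivative divided by $k!$ (the Hermite--Genocchi formula). Hence $|\mu_\nu(g_\nu)|\le N$, and the maximum in \eqref{eq:dual} tends to zero.

Choose a group $I$ for which some $\gamma_{I,k}$ is nonzero, and translate its first node to the origin. Its part of $\mu_\nu$ converges to a distribution $\mu$ with finite support. If $k$ is the least index with $\gamma_{I,k}\ne0$, then $\mu(t^k)=\gamma_{I,k}$, so $\mu\neq0$.

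The other groups escape to infinity. There $\sigma$ has limits, and its derivatives tend to zero because they are all bounded. These groups therefore contribute a limit that does not depend on $l$. It follows that $\alpha\mapsto\mu(\sigma(\cdot+\alpha))$ is constant on the sequence $(\alpha_l)$, and by analyticity on $\R$. Differentiating and taking Fourier transforms gives $\widehat\mu(-\cdot)\,\widehat{\sigma'}=0$. But $\sigma'\in L^1(\R)$ has positive integral, so the entire function $\widehat\mu$ vanishes near the origin. Thus $\mu=0$, a contradiction.
\end{proof}

Let $x^1,\dots,x^N\in\R^n$ be distinct. An \emph{atom of scale} $\ell>0$ is a vector $A\in\R^N$ of the form
\begin{equation}\label{eq:atom}
A^j=\sigma\Big(\frac{\omega\cdot(x^j-x^i)}{\ell}+\alpha\Big),\qquad|\omega|\le1,\quad|\alpha|\le1,\quad 1\le i\le N.
\end{equation}

\begin{proposition}\label{prop:atoms}
Let $\|\phi\|_{C^s(\R^n;\R)}\le1$. Then $(\phi(x^j))_j$ is a sum of at most $C$ terms $c\,\ell^sA$, where $|c|\le C$, $0<\ell\le1$, and $A$ is an atom of scale $\ell$. Here $C$ depends only on $\sigma,N,n,s$.

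If $s=N-1$ and $0<\delta\le1$, one may require in addition that $\ell=1$ and $|\omega|,|\alpha|\le\delta$, with $C$ depending also on $\delta$.
\end{proposition}
\begin{proof}
\emph{Step 1: bumps.} Let $k=\lceil s\rceil-1$. Fix a smooth function $\chi$ that is supported in the open unit ball and equals one near the origin. Put $\ell_1=1$ and $\ell_i=\min\{1,\min_{j<i}|x^i-x^j|\}$. Starting from $\phi_0=\phi$, define
\[
\Theta_i(x):=\chi(x)\sum_{|\iota|\le k}\ell_i^{|\iota|-s}\,\partial^\iota\phi_{i-1}(x^i)\frac{x^\iota}{\iota!},\qquad
\phi_i:=\phi_{i-1}-\ell_i^s\,\Theta_i\Big(\frac{\cdot-x^i}{\ell_i}\Big).
\]
We claim that $\|\phi_i\|_{C^s}\le C$ and that the $k$-jet of $\phi_i$ vanishes at $x^1,\dots,x^i$. Suppose this holds for $i-1$. Then $|\partial^\iota\phi_{i-1}(x^i)|\le C\ell_i^{s-|\iota|}$, trivially if $\ell_i=1$, and otherwise by Taylor expansion at the nearest earlier point. So $\Theta_i$ is $\chi$ times a polynomial with bounded coefficients. The bump that we subtract has bounded $C^s$ norm, vanishes near the earlier points, and has the same $k$-jet at $x^i$ as $\phi_{i-1}$. This proves the claim. In particular $\phi$ agrees with the sum of the $N$ bumps at every $x^j$.

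\emph{Step 2: atoms.} Write $\Theta_i(x)=\int\operatorname{Re}\big(\widehat\Theta_i(w)e^{\mathrm iw\cdot x}\big)dw$. For $w=|w|\omega\neq0$, apply Proposition \ref{prop:line} with $\delta=1$ to the nodes $t_j=\omega\cdot(x^j-x^i)/\ell_i$ and to $g(t)=\operatorname{Re}(\widehat\Theta_i(w)e^{\mathrm i|w|t})$. It shows that $(g(t_j))_j$ lies in $C|\widehat\Theta_i(w)|(1+|w|)^{N-1}$ times the convex hull of the atoms of scale $\ell_i$. This hull is compact and symmetric, and the factor has a bounded integral in $w$. Hence $(\Theta_i((x^j-x^i)/\ell_i))_j$ lies in $C$ times the hull. By Carath\'eodory's theorem, $N+1$ atoms suffice to represent it.

\emph{Step 3: the case $s=N-1$.} Consider a term $\ell^sA$ with $A$ as in \eqref{eq:atom}. The derivatives of $g(t)=\ell^s\sigma(t/(\delta\ell)+\alpha)$ up to order $N-1$ are bounded independently of $\ell\le1$. Apply Proposition \ref{prop:line} to $g$ with the nodes $t_j=\delta\omega\cdot(x^j-x^i)$.
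\end{proof}

\section{Controllability}\label{sec:control}
The control will first write a very small copy of the displacement into some auxiliary coordinates. It then amplifies this copy, adds the displacement to the data, and removes the copy by the reverse procedure. Only the amplification and its reversal have a cost that depends on the distortion.

Fix $\eta\in(0,1]$, on which constants may depend in this section. We call the passage from one $N$-tuple of states to another \emph{cheap} if it is achieved in time at most $C$, with $\|\kappa\|_{L^q}\le C$ when $q<\infty$, and with $\kappa\le\eta$ when $q=\infty$. Reversals of cheap passages are cheap, and so are concatenations of at most $C$ of them.

\subsection{Shears and amplification}
Although $\sigma$ is nonlinear, one group of neurons can receive an exactly linear function of another.

\begin{proposition}\label{prop:shear}
Let $Y',Y''\subset Y$ be disjoint, and let $Q$ be the integral operator with a kernel $k(y,z)$ supported in $Y''\times Y'$. Let $h^{(1)},\dots,h^{(N)}\in L^2(Y)$. If $\|k\|_p\le C$ and $\|Qh^{(j)}\|_\infty\le C$ for all $j$, then the passage from $(h^{(j)})_j$ to $(h^{(j)}+Qh^{(j)})_j$ is cheap.
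\end{proposition}
\begin{proof}
Choose a constant $\delta>0$ so that $\delta\|k\|_p\le\eta$ and the numbers $t_j(y):=\delta Qh^{(j)}(y)$ lie in $[-\eta/2,\eta/2]$. Apply Proposition \ref{prop:line}, with offsets $|\alpha_l|\le\eta/2$, to a compactly supported function that equals $t/\delta$ on $[-1,1]$. This gives
\[
Qh^{(j)}(y)=\sum_{i,l}c_{il}(y)\,\sigma\big(t_j(y)-t_i(y)+\alpha_l\big),\qquad j=1,\dots,N.
\]
We take the solution $c(y)$ of least Euclidean norm. It is bounded by $C$. It is a Borel function of $(t_j(y))_j$, since it is given by a Moore--Penrose inverse.

Assign to each pair $(i,l)$ a time slot of length $C$. During the first $|c_{il}(y)|$ time units of this slot, give the neuron $y\in Y''$ the parameters
\[
\big(a(y),b(y,z)\big)=\operatorname{sgn}c_{il}(y)\,\big(\alpha_l-t_i(y),\,-\delta k(y,z)\big).
\]
Set the control to zero otherwise. Then $\kappa\le\eta$. The neurons in $Y'$ do not move, so the total increment of the $j$-th state is $Qh^{(j)}$.
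\end{proof}

For $\lambda,\tau\ge0$, let $\zeta_{\lambda,\tau}(u)$ be the initial value that the equation $\dot v=\sigma(\lambda v)$ carries to $u$ in time $\tau$. Note that $|\zeta_{\lambda,\tau}(u)|\le|u|$.

\begin{proposition}\label{prop:amp}
For $|u|\le3R$ we have $0<\zeta'_{\lambda,\tau}(u)\le e^{-L\lambda\tau+C\lambda}$. Moreover, there is a constant $\tau_*\ge1$ such that
\[
|\zeta^{(k)}_{\lambda,\tau}(u)|\le Ce^{-L\lambda\tau/4}\qquad\text{for }\tau\ge\tau_*,\quad|u|\le3R,\quad0\le k\le N.
\]
\end{proposition}
\begin{proof}
We may assume $\lambda>0$. Let $w(t,u)$ solve $\dot w=-\sigma(w)$, $w(0)=u$, and put $w_k=\partial_u^kw$. Then $\zeta_{\lambda,\tau}(u)=\lambda^{-1}w(\lambda\tau,\lambda u)$. The function $(L-\sigma')/\sigma$ is bounded on $(0,\infty)$, so
\[
\int_0^\infty\big(L-\sigma'(w)\big)dt=\int_0^{|u|}\frac{L-\sigma'(v)}{\sigma(v)}\,dv\le C|u|.
\]
Therefore $w_1=\exp(-\int_0^t\sigma'(w))\le\min\{1,e^{-Lt+C|u|}\}$, which gives the first assertion.

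We claim that $|w_k|\le C(1+t)^{k-1}w_1$. For $k\ge2$, the quantity $\dot w_k+\sigma'(w)w_k$ is a sum of bounded multiples of products $w_{k_1}\cdots w_{k_m}$, with $m\ge2$ and $k_1+\dots+k_m=k$. By induction and $w_1\le1$ we get $|\partial_t(w_k/w_1)|\le C(1+t)^{k-2}$. The claim follows since $w_k(0)=0$. Hence, for $k\ge1$,
\[
|\zeta_{\lambda,\tau}^{(k)}(u)|\le C\lambda^{k-1}(1+\lambda\tau)^{k-1}e^{-L\lambda\tau+C\lambda}.
\]
For large $\tau_*$ the exponent is at most $-L\lambda\tau/2$, and $\lambda\le\lambda\tau$. This proves the bound for $k\ge1$. The case $k=0$ follows from $\zeta_{\lambda,\tau}(0)=0$.
\end{proof}

\subsection{Construction of the control}\label{sec:construction}
We use Lyapunov's convexity theorem in the following form: a measurable set can be split into any prescribed finite number of parts on which finitely many given integrable functions have equal integrals.

Let $W=\spn(F\cup G)$. Take a finite $\frac16$-net of its unit sphere in $L^{p'}$, and apply the theorem to the constant $1$ and to $|v|^{p'}$ for $v$ in the net. We obtain a partition $Y=Y_0\cup Y_1\cup Y_2$ with $|Y_i|=\frac13$ and
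\begin{equation}\label{eq:thirds}
\|v\|_{L^{p'}(Y_i)}\ge\tfrac16\|v\|_{p'}\qquad(v\in W,\ i=0,1,2).
\end{equation}
By the same theorem, every measurable $S\subset Y$ carries a function $\psi_S$ that equals $\pm1$ on $S$, vanishes off $S$, and is orthogonal to $W$. We call it a \emph{register}. If a state equals $v+u\psi_S$ on $S$, with $v\in W$, then the number $u$ is recovered by integrating against $\psi_S/|S|$.

Recall that a finite-dimensional normed space has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $e_1,\dots,e_n$ of $E_F$ for the norm of $L^{p'}(Y_2)$. By the Hahn--Banach theorem, its coordinate functionals are given by functions $e_i^*$ supported in $Y_2$ with $\|e_i^*\|_p=1$. Let $x^j\in\R^n$ be the coordinate vector of $f^{(j)}$, so that $|x^j|\le C$. By \eqref{eq:thirds}, $C^s$ norms on $E_F$ and on $\R^n$ are equivalent.

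The next statement is where the exponent \eqref{eq:s} is attained.

\begin{proposition}\label{prop:write}
Let $\psi$ be a register supported in $Y_1$, and let $\|\phi\|_{C^s(\R^n;\R)}\le C$. If $h^{(j)}=f^{(j)}$ on $Y_0\cup Y_2$ for all $j$, then the passage from $(h^{(j)})_j$ to $(h^{(j)}+\phi(x^j)\psi)_j$ is cheap.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:atoms} it suffices to add one term $c\,\ell^sA^j\psi$, with $A$ as in \eqref{eq:atom}. Since $-A$ is also an atom, we may assume $c\ge0$. For a register $\psi_S$ with $S\cap Y_2=\emptyset$, the control
\begin{equation}\label{eq:atomcontrol}
a(y)=\psi_S(y)\Big(\alpha-\frac{\omega\cdot x^i}{\ell}\Big),\qquad
b(y,z)=-\frac{\psi_S(y)}{\ell}\sum_{k=1}^n\omega_ke_k^*(z)
\end{equation}
moves the $j$-th state with the constant velocity $A^j\psi_S$. Its size is
\[
\kappa\le C|S|^{1/p}\big(|\alpha|+|\omega|/\ell\big),
\]
with $C$ depending only on $N$ and $R$. At least one of the following cases occurs.

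\emph{Case $s=N-1$.} We may take $\ell=1$ and $|\omega|,|\alpha|\le\delta$, with $\delta$ so small that $\kappa\le\eta$. Run \eqref{eq:atomcontrol} with $\psi_S=\psi$ for the time $c$.

\emph{Case $s=q$.} Then $q<\infty$. Run \eqref{eq:atomcontrol} with $\psi_S=\psi$ for the time $c\,\ell^q$. Since $\kappa\le C/\ell$, we have $\|\kappa\|_{L^q}\le C$.

\emph{Case $s=p-1$.} Then $p<\infty$. Choose $S\subset Y_0$ with $|S|=(\delta\ell)^p$, where the constant $\delta\le\frac13$ is so small that $\kappa\le\eta$. Running \eqref{eq:atomcontrol} for unit time stores $A^j$ in the register $\psi_S$. The kernel
\[
k(y,z)=c\,\ell^{p-1}\,\psi(y)\,\frac{\psi_S(z)}{|S|}
\]
satisfies $\|k\|_p\le c\,\ell^{p-1}|S|^{1/p-1}=c\,\delta^{1-p}\le C$, and it maps the $j$-th state to $c\,\ell^sA^j\psi$. Add this function by Proposition \ref{prop:shear}. Finally, run the negative of \eqref{eq:atomcontrol} for unit time, which restores the states on $S$.
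\end{proof}

We can now assemble the control. We may assume $F\ne G$. Let $\chi_1,\dots,\chi_m$, $m\le N$, be an Auerbach basis of the span of the $\Delta^{(j)}$ in $L^p(Y)$, and write
\[
\Delta^{(j)}=\sum_{k=1}^mu_k^j\chi_k,\qquad|u_k^j|\le2R.
\]
Extend the coordinate functionals to $L^p(Y)$ with norm one, and compose them with a nearly optimal map in Definition \ref{def:D}. This gives functions $\phi_k$ with
\[
\phi_k(x^j)=u_k^j,\qquad\|\phi_k\|_{C^s(\R^n;\R)}\le CD_p .
\]
Split each of $Y_1$ and $Y_2$ into $m$ sets of measure $1/(3m)$. Let $\psi_1,\dots,\psi_m$ and $\psi_1',\dots,\psi_m'$, respectively, be registers on these sets. Choose any $\lambda>0$ and $\tau\ge\tau_*$ with
\begin{equation}\label{eq:lt}
L\lambda\tau\ge4s\log D_p.
\end{equation}

\emph{Step 1: a small copy.} Let $\vartheta:\R\to[-3R,3R]$ be smooth, compactly supported and equal to the identity on $[-2R,2R]$. By \eqref{eq:comp}, Proposition \ref{prop:amp} and \eqref{eq:lt},
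\[
\|\zeta_{\lambda,\tau}\circ\vartheta\circ\phi_k\|_{C^s}\le Ce^{-L\lambda\tau/4}D_p^s\le C.
\]
Applying Proposition \ref{prop:write} $m$ times, we pass cheaply from $F$ to the states $f^{(j)}+\sum_k\zeta_{\lambda,\tau}(u^j_k)\psi_k$.

\emph{Step 2: amplification.} For the time $\tau$ use
\[
a=0,\qquad b(y,z)=-3m\lambda\sum_k\psi_k(y)\psi_k(z),
\]
so that $\kappa\le3N\lambda$. Since $\sigma$ is odd, the content $v$ of each register solves $\dot v=\sigma(\lambda v)$. We arrive at $f^{(j)}+\sum_ku_k^j\psi_k$.

\emph{Step 3: displacement.} Apply Proposition \ref{prop:shear} twice, with the kernels
\[
3m\sum_k\big(\chi_k\one_{Y\setminus Y_1}+\psi_k'\big)(y)\,\psi_k(z)
\qquad\text{and then}\qquad
3m\sum_k\big(\chi_k\one_{Y_1}-\psi_k\big)(y)\,\psi_k'(z).
\]
Both have bounded $L^p$ norm, and both increments are bounded by $4R$. After the first shear, the $j$-th state equals $g^{(j)}+\sum_ku_k^j\psi_k'$ outside $Y_1$. After the second, it equals this function on all of $Y$.

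\emph{Step 4: erasure.} Repeat Steps 1 and 2 for $G$, using $\|\Delta\|_{G,p}\le D_p$ and exchanging the roles of $Y_1$ and $Y_2$. This steers $G$ to the states reached in Step 3. The reversed control completes the passage to $G$.

Altogether we have used at most $C$ cheap passages, and two phases of length $\tau$ in which $\kappa\le3N\lambda$. Together with Section \ref{sec:lower}, this yields the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $2\le p\le\infty$, $1\le q\le\infty$ and $s=\min\{q,p-1,N-1\}$.
\begin{enumerate}
\item There is $T_0=T_0(\sigma,N,R,p,q)$ such that, for every $T\ge T_0$, $F$ can be steered to $G$ in time $T$, and
\[
C_T^{-1}\big(1+\log D_{p/s}\big)\le1+\mathcal N_{q,p}(F,G;T)\le C_T\big(1+\log D_p\big).
\]
The constant $C_T$ depends only on $\sigma,N,R,p,q,T$.
\item If $q=\infty$, the same bounds hold for $1+\mathcal T_p(F,G)$, with a constant depending only on $\sigma,N,R,p$. They remain true if the constraint $\kappa\le1$ is replaced by $\kappa\le\eta$ for any $\eta>0$, with a constant depending also on $\eta$.
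\item If $s=1$ or $p=\infty$, then $D_{p/s}=D_p$. For data in a fixed finite-dimensional space $V\subset L^\infty(Y)$ and all $p,q$, both are comparable to $D_V$, with constants depending also on $V$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition \ref{prop:lower} and H\"older's inequality, since $s\le q$. For the upper bound in (1), take $\eta=1$, $\tau=\tau_*$ and $\lambda=1+4sL^{-1}\log D_p$ in the construction. Its duration is at most a constant $T_0$, and we use the zero control for the remaining time. For (2) we may assume $\eta\le1$, and we take $\lambda=\eta/(3N)$ and $\tau=\tau_*+4s(L\lambda)^{-1}\log D_p$. Part (3) follows from the definitions and Remark \ref{rem:V}.
\end{proof}

A lower bound on $T$ cannot be avoided, because no neuron moves faster than $\|\sigma\|_\infty$. When $s>1$ and $p<\infty$, and the data are not confined to a fixed finite-dimensional space, we do not claim that the two bounds match.

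\subsection{The instability phenomenon}
We return to the clustered data of \cite[Section 4]{MP}. An \emph{affine relation} among $v^{(1)},\dots,v^{(N)}$ is a vector $c$ with $\sum_jc_j=0$ and $\sum_jc_jv^{(j)}=0$. Weak linear independence, in the sense of \cite{MP}, means that zero is the only affine relation.

\begin{proposition}\label{prop:cluster}
Let $f^{(j)}=f+\epsilon v^{(j)}$ and $g^{(j)}=g+\epsilon w^{(j)}$, where $f,g,v^{(j)},w^{(j)}\in L^\infty(Y)$ are fixed, the $v^{(j)}$ are distinct, and the $w^{(j)}$ are distinct. Let $T\ge T_0$. As $\epsilon\to0$, the cost $\mathcal N_{q,p}(F,G;T)$ stays bounded if $s=1$, or if $(v^{(j)})$ and $(w^{(j)})$ have the same affine relations. In all other cases it is of exact order $\log(1/\epsilon)$.
\end{proposition}
\begin{proof}
All data lie in a fixed finite-dimensional space $V$, and bump functions give $D_V=O(\epsilon^{-s})$. If $s=1$, the displacement is a uniformly Lipschitz function of the input and of the target, so $D_V$ is bounded by Lipschitz extension. If the affine relations agree, it is an affine function of either one, with bounded coefficients. A cutoff again shows that $D_V$ is bounded.

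Otherwise $s>1$ and, by symmetry, we may assume that some affine relation $c$ of the $v^{(j)}$ has $\sum_jc_jw^{(j)}\ne0$. If $\Phi(f^{(j)})=\Delta^{(j)}$, Taylor expansion at $f$ gives
\[
\epsilon\Big\|\sum_jc_jw^{(j)}\Big\|_2=\Big\|\sum_jc_j\Phi(f^{(j)})\Big\|_2=O\big(\epsilon^{\min\{s,2\}}\|\Phi\|_{C^s}\big).
\]
So $D_V$ is at least of order $\epsilon^{1-\min\{s,2\}}$. Theorem \ref{thm:main} concludes the proof.
\end{proof}

\begin{remark}
The affine obstruction of \cite{MP} is thus present exactly when $p>2$, $q>1$ and $N>2$, and it can be overcome at logarithmic cost. It does not occur when both fixed families $(v^{(j)})$ and $(w^{(j)})$ are weakly linearly independent. This is consistent with the example in \cite[Section 4.2]{MP}, where the targets are defined through the linearized flow of the very control that is being excluded.
\end{remark}

\begin{remark}
Every value of $s$ gives a different class of stable problems. Take the constant functions $f^{(j)}=j\epsilon$. Let $g^{(j)}=f^{(j)}$ for $j<N$, and $g^{(N)}=N\epsilon+\epsilon^\gamma$ with $\gamma\ge1$. A bump of width $\epsilon$ and a finite difference of order $\lceil s\rceil$ show that $D_V\asymp1+\epsilon^{\gamma-s}$. Hence the cost stays bounded if and only if $\gamma\ge\min\{q,p-1,N-1\}$.
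\end{remark}

\section{Constraints on the controls - The minimal depth}\label{sec:depth}
We first take $p=2$ and $q=\infty$, so that $s=1$. Here the leading constant can be identified. Set
\[
\Lambda_+:=\log^+\max_{i\ne j}\frac{\|g^{(i)}-g^{(j)}\|_2}{\|f^{(i)}-f^{(j)}\|_2},\qquad
\Lambda_-:=\log^+\max_{i\ne j}\frac{\|f^{(i)}-f^{(j)}\|_2}{\|g^{(i)}-g^{(j)}\|_2}.
\]
Then $\max\{\Lambda_+,\Lambda_-\}$ is the logarithm of the bi-Lipschitz constant of $f^{(j)}\mapsto g^{(j)}$. Let $B(t)$ be the integral operator on $L^2(Y)$ with kernel $b(\cdot,\cdot,t)$. Denote by $\mathcal T_{\rm op}(F,G)$ the minimal depth under the constraints $\|a(\cdot,t)\|_2\le1$ and $\|B(t)\|_{\rm op}\le1$.

\begin{theorem}\label{thm:sharp}
Assume (A1)--(A3). There is $C=C(\sigma,N,R)$ such that
\begin{align*}
\max\{\Lambda_+,\Lambda_-\}&\le L\,\mathcal T_{\rm op}(F,G)\le\max\{\Lambda_+,\Lambda_-\}+C,\\
\max\{\Lambda_+,\Lambda_-\}&\le L\,\mathcal T_2(F,G)\le\sqrt{\Lambda_+^2+\Lambda_-^2}+C.
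\end{align*}
\end{theorem}
\begin{proof}
Under either constraint, the difference $v$ of two solutions satisfies $\|\partial_tv\|_2\le L\|v\|_2$. This gives the lower bounds.

For the upper bounds we use a consequence of Theorem \ref{thm:main}(2). If the correspondence between two configurations satisfying (A3) has bi-Lipschitz constant at most $C$, then their $\mathcal T_2$-distance is at most $C$. Indeed, $D_2$ is then bounded, by coordinatewise Lipschitz extension of the displacement.

Let $e$ be a uniformly random unit vector in the span of $F$. By a union bound, with positive probability the numbers $x^j:=(e,f^{(j)})_{L^2}\in[-R,R]$ satisfy $|x^i-x^j|\asymp\|f^{(i)}-f^{(j)}\|_2$ for all $i,j$, with a constant depending only on $N$. Fix such an $e$, and choose numbers $\tilde x^j$ for $G$ in the same way.

Take $\tau\ge0$ and $\lambda_\pm\in[0,1]$ with $L\lambda_\pm\tau=\Lambda_\pm$, and write $\zeta_\pm=\zeta_{\lambda_\pm,\tau}$. Split $Y$ into two sets $Y_\pm$ of measure $\frac12$, and define
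\[
\bar f^{(j)}:=x^j\one_{Y_-}+\zeta_+(\tilde x^j)\one_{Y_+},\qquad
\bar g^{(j)}:=\zeta_-(x^j)\one_{Y_-}+\tilde x^j\one_{Y_+}.
\]
These configurations satisfy (A3). By Proposition \ref{prop:amp},
\[
|\zeta_+(\tilde x^i)-\zeta_+(\tilde x^j)|\le Ce^{-\Lambda_+}\|g^{(i)}-g^{(j)}\|_2\le C\|f^{(i)}-f^{(j)}\|_2 .
\]
So $f^{(j)}\mapsto\bar f^{(j)}$ has bounded bi-Lipschitz constant, and $\mathcal T_2(F,\bar F)\le C$. In the same way $\mathcal T_2(\bar G,G)\le C$. The controls for these two passages are also admissible for $\mathcal T_{\rm op}$.

The constant control
\[
a=0,\qquad b=-2\lambda_+\one_{Y_+\times Y_+}+2\lambda_-\one_{Y_-\times Y_-}
\]
gives the equation $\dot v=\pm\sigma(\lambda_\pm v)$ on $Y_\pm$. It therefore steers $\bar F$ to $\bar G$ in time $\tau$. Its operator norm is $\max\{\lambda_+,\lambda_-\}$, and its $L^2$ norm is $(\lambda_+^2+\lambda_-^2)^{1/2}$. It remains to choose $L\tau=\max\{\Lambda_+,\Lambda_-\}$ in the first case and $L\tau=(\Lambda_+^2+\Lambda_-^2)^{1/2}$ in the second.
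\end{proof}

The leading terms contain no constant depending on $N$. Apart from two stretches of bounded depth, a weight of rank two does all the work, however many directions have to be expanded or contracted.

We turn to the constraint used for the Pontryagin principle in \cite[Section 5]{MP}, namely $(a(y,t),b(y,z,t))\in\mathcal A$ almost everywhere. We assume that $\mathcal A\subset\R^2$ is bounded and contains the origin in its interior. Let $\mathcal T_{\mathcal A}(F,G)$ be the corresponding minimal depth. Define the polynomial Gram matrix
\[
\Gamma_F:=\Big(\big(1+(f^{(i)},f^{(j)})_{L^2}\big)^{N-1}\Big)_{i,j=1,\dots,N},
\]
and $\Gamma_G$ likewise.

\begin{theorem}\label{thm:box}
Assume (A1)--(A3) and let $p=q=\infty$. Then $1+\mathcal T_{\mathcal A}(F,G)\asymp1+\log D_\infty$, with constants depending only on $\sigma,N,R,\mathcal A$. If the data lie in a fixed finite-dimensional space $V\subset L^\infty(Y)$, then $\Gamma_F$ and $\Gamma_G$ are positive definite and
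\[
1+\mathcal T_{\mathcal A}(F,G)\asymp1+\big\|\log\big(\Gamma_F^{-1/2}\Gamma_G\Gamma_F^{-1/2}\big)\big\|_{\rm op},
\]
with constants depending also on $V$. The last norm is the Thompson distance between $\Gamma_F$ and $\Gamma_G$.
\end{theorem}
\begin{proof}
The set $\mathcal A$ lies between two squares centered at the origin, so the first assertion follows from Theorem \ref{thm:main}(2). Here $s=N-1$.

The polynomials of degree at most $N-1$ on $V$ form a Hilbert space with reproducing kernel $(1+(x,x')_{L^2})^{N-1}$. They interpolate arbitrary values at $N$ distinct points. Hence $\Gamma_F$ is positive definite, and $|v|_F:=(v\cdot\Gamma_F^{-1}v)^{1/2}$ is the least norm of a polynomial taking the values $v\in\R^N$ on $F$.

We claim that $|v|_F$ is comparable to the least $C^s$ norm of a function with these values. One inequality follows by multiplying the polynomial by a cutoff. For the other, Proposition \ref{prop:atoms} reduces the matter to atoms of scale one. In such an atom, replace $\sigma$ by its Newton interpolation polynomial at the $N$ bounded arguments, counted with multiplicity. Its coefficients are bounded because the derivatives of $\sigma$ are. This proves the claim.

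Let $\Lambda\ge1$ be the least constant with $\Lambda^{-1}|v|_F\le|v|_G\le\Lambda|v|_F$ for all $v$. The Thompson distance equals $2\log\Lambda$. For a unit linear functional on $V$, the vector of its values on $G$ has $|\cdot|_G\le C$, and thus $|\cdot|_F\le C\Lambda$. The same holds with $F$ and $G$ exchanged. By the claim, $D_V\le C\Lambda$.

Conversely, let $v^j=P(g^{(j)})$ for a polynomial $P$ of unit norm. Let $\Phi:V\to V$ interpolate the displacement on $F$, with $\|\Phi\|_{C^s}\le D_V$. Then $v^j=P(f^{(j)}+\Phi(f^{(j)}))$. Since $C^s$ is an algebra, a cutoff of $P\circ(\mathrm{id}+\Phi)$ has norm at most $CD_V^{N-1}$. By the claim and by symmetry, $\Lambda\le CD_V^{N-1}$. Remark \ref{rem:V} concludes the proof.
\end{proof}

\section{Networks of finite width}\label{sec:width}
In finite width all $L^p$ norms are equivalent, so Theorems \ref{thm:sharp} and \ref{thm:box} must be separated by a transition as the width grows. We now locate it.

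Partition $Y$ into $M$ cells of equal measure, and restrict the data and the controls to functions that are constant on cells in each label variable. Then \eqref{eq:forward} becomes the ODE model $\dot z=\sigma(a-Bz)$ in $\R^M$, and $\|b\|_2$ is the Frobenius norm of the matrix $B$. Let $\mathcal T^M(F,G)$ be the minimal depth for such controls under the constraints $\|a\|_2,\|b\|_2\le1$. Put $\ell_M:=M^{-1/2}$. Define $D^M$ as in Definition \ref{def:D} with $p=r=2$, replacing the $C^s$ norm by
\[
\|\Phi\|_{(M)}:=\sup\|\Phi\|+\max_{1\le k\le N-1}\ell_M^{k-1}[\Phi]_k .
\]

\begin{theorem}\label{thm:width}
Assume (A1)--(A3). There is $M_0=M_0(N,R)$ such that, for all $M\ge M_0$ and all data that are constant on cells,
\[
1+\mathcal T^M(F,G)\asymp1+\log D^M .
\]
The constants depend only on $\sigma,N,R$.
\end{theorem}
\begin{proof}
For the lower bound we follow the proof of Proposition \ref{prop:lower} with $p=r=2$. The function $\beta$ is constant on cells and $\|\beta\|_2\le1$, so $\beta\le1/\ell_M$. Thus \eqref{eq:beta} can be replaced by $\|\beta^k\|_2\le\ell_M^{1-k}$ for $1\le k\le N-1$. Then \eqref{eq:gron} gives $[\Psi_T]_k\le C\ell_M^{1-k}e^{CT}$, and hence $D^M\le Ce^{CT}$.

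For the upper bound we use cheap passages with $p=2$, $q=\infty$ and $\eta=1$. The control in Proposition \ref{prop:shear} is constant on cells whenever the kernel and the states are. Two changes are needed in Section \ref{sec:construction}: Lyapunov's theorem is unavailable, and no set is smaller than a cell.

\emph{Step 1: empty neurons.} Let $\Sigma(y)$ be the sum of the squares of an orthonormal basis of $W$. Then $\int\Sigma\le2N$, and $v(y)^2\le\Sigma(y)\|v\|_2^2$ for $v\in W$. Select the $\lfloor M/(4N)\rfloor$ cells on which $\Sigma$ is smallest, and let $Y_2$ be the union of the others. Then $\|v\|^2_{L^2(Y\setminus Y_2)}\le\frac12\|v\|_2^2$ on $W$.

The map $v\one_{Y_2}\mapsto-v\one_{Y\setminus Y_2}$ is therefore well defined on $W\one_{Y_2}$, with norm at most one and rank at most $2N$. Extended by zero on the orthogonal complement, it has a kernel of $L^2$ norm at most $\sqrt{2N}$. By Proposition \ref{prop:shear}, the passages from $F$ to $F\one_{Y_2}$ and from $G$ to $G\one_{Y_2}$ are cheap. Restriction to $Y_2$ changes norms on $W$ by a factor of at most $\sqrt2$, so it increases $D^M$ by at most a constant factor.

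We may thus assume that all data vanish off $Y_2$. For $M\ge M_0$, split the selected cells into sets $Y_0,S_1,\dots,S_N$ whose measures are bounded below in terms of $N$. Indicator functions of subsets of these sets serve as registers. Let $x^j\in\R^n$ and $(u_k^j)_k$ be the coordinates of $f^{(j)}$ and $\Delta^{(j)}$ in orthonormal bases of their respective spans. As before, $u^j_k=\phi_k(x^j)$ with $\|\phi_k\|_{(M)}\le CD^M$.

\emph{Step 2: writing a function $\phi$ with $\|\phi\|_{(M)}\le C$.} Fix $\delta=\delta(N,R)$ as in the last case of Proposition \ref{prop:write}, and so small that $\delta^2\le|Y_0|$. Put $\ell_*:=\ell_M/\delta$, which is at most one for $M\ge M_0$. If $\ell_*\le\ell\le1$, there is a union of cells $S\subset Y_0$ with $\frac12(\delta\ell)^2\le|S|\le(\delta\ell)^2$. The argument of that case then writes $c\,\ell A$ cheaply into any register $\one_{S_k}$, for $|c|\le C$ and any atom $A$ of scale $\ell$. It suffices to show that $(\phi(x^j))_j$ is a sum of at most $C$ such terms.

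Choose a maximal $\ell_*$-separated subset of the points $x^j$, and apply Step 1 of Proposition \ref{prop:atoms} to it with $s=1$. The resulting bumps have scales in $[\ell_*,1]$. By Step 2 of that proposition, their values at all $N$ points have the required form.

The remainder $\varrho$ vanishes on the subset and satisfies $[\varrho]_k\le C\ell_*^{1-k}$ for $1\le k\le N-1$. So $\tilde\varrho(x):=\varrho(\ell_*x)/\ell_*$ has bounded seminorms of these orders. By maximality of the subset, it is also bounded at all the points $x^j/\ell_*$. Composing it with a smooth truncation gives a function of bounded $C^{N-1}$ norm with the same values there. The second part of Proposition \ref{prop:atoms}, applied with $s=N-1$ to the points $x^j/\ell_*$, now expresses $(\varrho(x^j))_j$ through terms $c\,\ell_*A$ with atoms of scale $\ell_*$.

\emph{Step 3: conclusion.} Take $\lambda=N^{-1/2}$ and $\tau=\tau_*+4N(L\lambda)^{-1}\log D^M$. By \eqref{eq:comp} and Proposition \ref{prop:amp}, $\|\zeta_{\lambda,\tau}\circ\vartheta\circ\phi_k\|_{(M)}\le C$. Write these functions into the registers $\one_{S_k}$ by Step 2. Amplify them for the time $\tau$ with $a=0$ and $b=-\lambda\sum_k|S_k|^{-1}\one_{S_k\times S_k}$, which has $L^2$ norm at most one. The registers now contain $u_k^j$, and one shear adds $\Delta^{(j)}$ on $Y_2$. Finally, empty the registers by reversing the same procedure for $G$. The total depth is at most $2\tau+C$.
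\end{proof}

As an illustration, consider the constant functions $F=(-\epsilon,0,\epsilon)$ and $G=(-\epsilon,0,2\epsilon)$ with $0<\epsilon\le1$. A second difference and a bump of width $\epsilon$ give $D^M\asymp1+\ell_M/\epsilon$. Hence, for $M\ge M_0$,
\[
1+\mathcal T^M(F,G)\asymp1+\log^+\frac1{\epsilon\sqrt M}.
\]
By Theorem \ref{thm:sharp}, the PDE model solves this task at a depth independent of $\epsilon$. An ODE model does so if and only if its width is at least of order $\epsilon^{-2}$.

\begin{thebibliography}{99}
\bibitem{AHZ} A. \'Alvarez-L\'opez, A. Hadj Slimane and E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. arXiv:2401.09902, 2024.
\bibitem{Ba} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{BEL} P. L. Bartlett, S. N. Evans and P. M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.
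\bibitem{Be} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.}, 17:525--532, 1973.
\bibitem{CLLS1} J. Cheng, Q. Li, T. Lin and Z. Shen. Interpolation, approximation, and controllability of deep neural networks. \emph{SIAM J. Control Optim.}, 63, 2025.
\bibitem{CLLS2} J. Cheng, Q. Li, T. Lin and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.
\bibitem{CLT} C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.}, 2:901--919, 2020.
\bibitem{EGPZ} C. Esteve, B. Geshkovski, D. Pighin and E. Zuazua. Large-time asymptotics in deep learning. arXiv:2008.02491, 2020.
\bibitem{Gu} M. Gugat. Exact ensemble controllability for neural differential equations via neural interpolation. arXiv:2607.21112, 2026.
\bibitem{HM} M. Hardt and T. Ma. Identity matters in deep learning. In \emph{ICLR}, 2017.
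\bibitem{Ho} L. H\"ormander. The boundary problems of physical geodesy. \emph{Arch. Rational Mech. Anal.}, 62:1--52, 1976.
\bibitem{LM} H. Liu and P. Markowich. Selection dynamics for deep neural networks. \emph{J. Differential Equations}, 269:11540--11574, 2020.
\bibitem{LLZ} Q. Liu, Q. L\"u and E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.
\bibitem{MP} P. Markowich and S. Portaro. PDE models for deep neural networks: learning theory, calculus of variations and optimal control. arXiv:2411.06290, 2024.
\bibitem{RZ} D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.}, 65:735--773, 2023.
\bibitem{TG} P. Tabuada and B. Gharesifard. Universal approximation power of deep residual neural networks through the lens of control. \emph{IEEE Trans. Automat. Control}, 68:2715--2728, 2023.
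\bibitem{Wh} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.
\bibitem{ZGUA} H. Zhang, X. Gao, J. Unterman and T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. In \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
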